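\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The Worst-case Half-duplex Loss of Gaussian Networks is Asymptotically $\log_2\mathrm{SNR}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the factor by which the capacity region of a Gaussian network shrinks when its nodes are half-duplex instead of full-duplex. Nodes have one antenna, gains are fixed and known, and the decision to transmit or listen may depend on the data. Let $\Gamma$ be the largest total SNR at any receiver. We give a half-duplex protocol that emulates any full-duplex code with $(1+\epsilon)\log_2(2+\Gamma)+c_\epsilon$ slots per channel use, for every $\epsilon>0$. The constant $c_\epsilon$ does not depend on the number of nodes, the topology or the flows. Each node encodes its signal in its switching pattern, and polynomial interpolation lets it recover the sum that it would have heard. A matching outer bound is derived for a family of multiple-unicast networks with non-reciprocal links. The worst-case loss factor is therefore $(1+o(1))\log_2\Gamma$ as $\Gamma\to\infty$. We also treat networks of $N$ nodes in which every link SNR is below a fixed constant. Their worst-case loss factor is $(1+o(1))\log_2N$. With schedules fixed in advance, no logarithmic bound holds.
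\end{abstract}

\section{Introduction}
A half-duplex radio hears nothing while it transmits, and the rate lost to this constraint is a basic question in relaying. The usual analysis divides time among transmit/receive states and optimizes a cut-set bound over the time fractions \cite{Kho,Bag}. For a single flow, this determines capacity within an additive gap that grows with the number of nodes \cite{ADT,Car}.

With several flows, part of the loss can be recovered by letting relays decode sums of messages \cite{Nam,NG}. Prathyusha, Bhashyam and Thangaraj \cite{PBT} developed such protocols for the two-way diamond channel, and for its variants with a direct link or a link between the relays. In the plain diamond, the half-duplex loss is at most a factor of two. Terminals and relays can transmit alternately (states 14 and 13 in \cite{PBT}), which reproduces any full-duplex code at half speed. Both variants contain triangles, and this argument fails for them. In a general network of $N$ nodes, taking turns gives only a factor of $N$. Full-duplex and half-duplex operation have been compared in particular models with many flows \cite{CJ,TH}. For general flows, however, neither capacity region is known even approximately.

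Kramer \cite{Kra} showed that a relay can convey information through the times at which it transmits, and this was developed for relay cascades in \cite{LHK}. The switch carries at most one bit per slot, so it is usually absorbed into the additive gap \cite{Car}. The work closest to ours in aim is that of Guo and Zhang \cite{GZ}. They use on-off signatures, including message-dependent ones, to let half-duplex neighbors broadcast to one another within a frame. Their receivers decode the individual messages, which is not possible in a general full-duplex code.

Here we determine the largest possible half-duplex loss, to first order, when switching may depend on the data. Let $\lambda$ be the factor by which the capacity region shrinks. We show that
\begin{equation}\label{law1}
\sup\lambda=(1+o(1))\log_2\Gamma\qquad(\Gamma\to\infty),
\end{equation}
where the supremum is over all single-antenna Gaussian networks with total SNR at most $\Gamma$ at each receiver. If instead the network has $N$ nodes and each link has SNR at most a fixed $\gamma>0$, then
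\begin{equation}\label{law2}
\sup\lambda=(1+o(1))\log_2N\qquad(N\to\infty).
\end{equation}

We first derive an outer bound for a grid network. In a suitable limit, its flows average one bit each with half-duplex nodes, while full-duplex nodes give each flow nearly $\log_2\Gamma$ bits. We then propose the switch-and-compute (SC) protocol, which shows that no network does worse to first order. In particular, at bounded $\Gamma$ the loss is bounded by a constant, however large the network is. We know of no earlier general bound on the loss that is independent of the network size. The SC protocol applies to all gains and flows, including reciprocal links and two-way flows. The networks that show its optimality are not reciprocal.

Comparing unknown capacity regions by emulation is the approach of network equivalence theory \cite{KEM}. The last step of our protocol adapts the mixing argument of Shomorony and Avestimehr \cite{SA} and uses Kashin's representations \cite{Kas,LV}. The new ingredients are the switching code, the treatment of its quantization error, and the outer bound.

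\section{Half-duplex Gaussian Networks}
\subsection{Model}
In slot $t$, the signal at node $u$ is
\begin{equation}\label{model}
Y_u(t)=\sum_v h_{uv}X_v(t)+Z_u(t).
\end{equation}
The complex gains $H=(h_{uv})$ are fixed and known, $h_{uu}=0$, and the noises are i.i.d.\ $\CN(0,1)$. A code of length $n$ must satisfy $\sum_t|X_u(t)|^2\le nP$ at every node. There are finitely many independent uniform messages. Each starts at one node and is wanted by one or more other nodes. Rates are achievable if the average error probability can be made to vanish. Logarithms are to base 2, and $C(x)=\log(1+x)$.

A full-duplex node observes $Y_u(t)$ in every slot. A half-duplex node either transmits and observes nothing, or listens and has $X_u(t)=0$. Its input and its choice between the two are functions of its own messages and past observations. Shared randomness does not enlarge either capacity region, since its best realization can be fixed. We use it freely.

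Let $\mathcal C_{\rm FD}$ and $\mathcal C_{\rm HD}$ be the two capacity regions. The \emph{half-duplex loss} and the SNR of the network are
\begin{align*}
\lambda&=\inf\{x\ge1:\ \mathcal C_{\rm FD}\subseteq x\,\mathcal C_{\rm HD}\},\\
\Gamma&=\max_u\ P\sum_v|h_{uv}|^2 .
\end{align*}
The SNR of a single link is $P|h_{uv}|^2$.

\subsection{The Grid Network}
Let $d\ge2$. The grid has $d^2$ cells $(r,c)$, with $1\le r,c\le d$. Each cell contains a source $A$, a destination $B$ and three relays $R$, $G$ and $F$. For $1\le c\le d+1$, put
\[
S_{r,c}=\sum_{l<c}X^R_{r,l}.
\]
The sources hear only noise. The other nodes hear
\begin{align}
Y^R_{r,c}&=X^A_{r,c}+S_{r,c}+Z^R_{r,c},\nonumber\\
Y^G_{r,c}&=S_{r,c}+Z^G_{r,c},\nonumber\\
Y^F_{r,c}&=X^R_{r,c}-X^G_{r,c}+\sum_{i<r}\big(X^A_{i,c}+S_{i,c}\big)+Z^F_{r,c},\nonumber\\
Y^B_{r,c}&=X^F_{r,c}-\sum_{i<r}X^R_{i,c}+Z^B_{r,c}.\label{grid}
\end{align}
A flow follows the path $A\to R\to F\to B$. The interference at $F$ is the sum of the signals heard by the earlier $R$ relays of its column. They can cancel it at $B$, provided that they hear it while sending their own flows.

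We need a version with a multiplicity $M\ge1$. Replace each node $u$ by a group of $M$ single-antenna nodes, and give the group an $M\times M$ unitary matrix $U_u$. We require $U_A=U_B$ in each cell. The gains from group $v$ to group $u$ are the entries of $h_{uv}U_u^\dagger U_v$, where $h_{uv}\in\{0,\pm1\}$ is the gain in \eqref{grid}. In each cell, member $j$ of $A$ has a message for member $j$ of $B$. This gives $5d^2M$ nodes and $d^2M$ unicast flows. No line of \eqref{grid} involves more than $d^2$ inputs, so
\begin{equation}\label{gridsnr}
\Gamma\le d^2P.
\end{equation}

The rotated vectors $U_uX_u$ and $U_uY_u$ satisfy \eqref{grid}, with white noise in $\mathbb C^M$. We use these coordinates whenever we discuss the grid. The case $M=1$ suffices for \eqref{law1}.

\section{Capacity Region Outer Bound}
The bound of this section rests on one observation. A half-duplex relay changes the running sum $S$ only where it is not listening. Its observations can therefore be reconstructed almost exactly from the sum after its own contribution, together with its switching pattern.

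\begin{theorem}\label{outer}
In the half-duplex grid network, the average $\bar R$ of any achievable rates of the $d^2M$ flows satisfies
\begin{equation}\label{ob}
\bar R\le 1+\frac{2C(d^4P)+1}{d}.
\end{equation}
If the schedule is fixed in advance, the leading term $1$ can be removed.
\end{theorem}

\begin{IEEEproof}
Consider a code of length $n$. The noise at the sources only randomizes their encoders, so we may fix it. Then $X^A_{r,c}$ is a function of $W_{r,c}$, the collection of messages of the cell. Signals without a time index are vectors in $\mathbb C^{nM}$.

Fix a column $c$ and omit it from the notation. Write
\[
X_r=X^R_r,\qquad S_r'=S_r+X_r,\qquad T_r=\sum_{i\le r}S_i .
\]
Thus $S'_r=S_{r,c+1}$ and $T_0=0$.

\emph{Conditional independence.}
Let $\Pi_r(t)$ be the orthogonal projection of $\mathbb C^M$ onto the directions of the members of $R_r$ that listen in slot $t$. It takes at most $2^M$ values, and the half-duplex constraint says that
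\begin{equation}\label{hd}
\Pi_r(t)X_r(t)=0 .
\end{equation}
Define
\[
O_r(t)=\Pi_r(t)S_r(t)+Z^R_r(t),\qquad Q_r=(\Pi_r,O_r).
\]
The group observes $\Pi_r(t)(X^A_r(t)+O_r(t))$. Hence $\Pi_r(t)$ and $X_r(t)$ are functions of $W_r$ and $O_r(1),\dots,O_r(t-1)$.

The signal $S_r$ is determined by earlier cells of the row, so it is independent of $(W_r,Z^R_r)$. With respect to counting measure times Lebesgue measure, the density of $Q_r$ given $(W_r,S_r)$ is
\begin{equation}\label{lik}
\mathbf 1\{\Pi_r\text{ agrees with }(W_r,O_r)\}\;\varphi(O_r-\Pi_rS_r),
\end{equation}
where $\varphi$ is the $\CN(0,I)$ density. The first factor does not involve $S_r$, and the second does not involve $W_r$. So $W_r$ and $S_r$ are independent given $Q_r$.

The triples $(W_r,S_r,Q_r)$ of different rows are independent. Therefore, given $Q=(Q_1,\dots,Q_d)$, all of $W_1,S_1,\dots,W_d,S_d$ are independent. Below, $h$ denotes entropy with respect to the same kind of product measure. All these entropies are finite, because the densities are bounded and the second moments are finite.

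\emph{An increment along the column.}
Let $Z\sim\CN(0,I)$ and $V\sim\CN(0,d^{-2}I)$ each be independent of the network variables. By \eqref{grid}, the observations of $B_r$ are a function of
\[
Q,\qquad X_r+T_{r-1}+Z^F_r,
\]
and $(W_1,\dots,W_{r-1},S_r,Z^G_r,Z^B_r)$. Given $Q$, this last tuple is independent of $(W_r,T_{r-1},Z^F_r)$. Hence
\begin{equation}\label{e1}
I(W_r;Y^B_r)\le I(W_r;Q_r)+I(W_r;X_r+T_{r-1}+Z\,|\,Q).
\end{equation}
Put $D_r=h(T_r+Z|Q)-h(T_{r-1}+Z|Q)$. Then
\begin{align}
&I(W_r;X_r+T_{r-1}+Z\,|\,Q)\nonumber\\
&\quad=h(X_r+T_{r-1}+Z|Q)-h(T_{r-1}+Z|Q)\nonumber\\
&\quad\le h(X_r+T_r+Z|Q)-h(T_{r-1}+Z|Q)\nonumber\\
&\quad=D_r+I(W_r;X_r+T_r+Z\,|\,Q)\nonumber\\
&\quad\le D_r+I(W_r;S'_r+V\,|\,Q_r).\label{e2}
\end{align}
The first inequality adds the conditionally independent vector $S_r$. The second is data processing for sums, as in \cite{Mad}: given $Q$, one obtains $X_r+T_r+Z$ from $S'_r+V$ by adding $T_{r-1}$ and further independent Gaussian noise. Combining \eqref{e1} and \eqref{e2},
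\begin{equation}\label{e3}
I(W_r;Y^B_r)\le D_r+I(W_r;Q_r,S'_r+V).
\end{equation}

\emph{An increment along the row.}
We now omit $r$ as well, so that $Q$ stands for $Q_r$. By \eqref{hd},
\[
O-\Pi(S'+V)=Z^R-\Pi V .
\]
This vector has expected energy at most $nM(1+d^{-2})$. The chain rule and the Gaussian maximum entropy bound give
\begin{align}
h(Q,S'+V)\le{}&h(S'+V)+H(\Pi)\nonumber\\
&+nM\log\big(\pi e(1+d^{-2})\big).\label{e4}
\end{align}
On the other hand, $S'-S$ is a function of $(W,Q)$, and $W$ is independent of $(S,V)$. Thus
\begin{align}
h(Q,S'+V|W)&=h(Q,S+V|W)\nonumber\\
&\ge h(S+V)+h(Q|W,S,V)\nonumber\\
&=h(S+V)+nM\log(\pi e),\label{e5}
\end{align}
where the last step uses \eqref{lik}. Subtract \eqref{e5} from \eqref{e4} and substitute in \eqref{e3}. With the indices restored,
\begin{align}
I(W_{r,c};Y^B_{r,c})\le{}&D_{r,c}+H(\Pi_{r,c})+nMC(d^{-2})\nonumber\\
&+h(S_{r,c+1}+V)-h(S_{r,c}+V).\label{cell}
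\end{align}

\emph{Summing over the cells.}
Each group input has energy at most $nMP$. In a column, the terms $D_{r,c}$ sum to
\[
h(T_d+Z|Q_1,\dots,Q_d)-h(Z)\le nMC(d^4P),
\]
because $T_d$ is a sum of at most $d^2$ group inputs. In a row, the differences in the last line of \eqref{cell} sum to
\[
h(S_{r,d+1}+V)-h(V)\le nMC(d^4P),
\]
because $S_{r,d+1}$ is a sum of $d$ group inputs. Also $H(\Pi_{r,c})\le nM$ and $d^2C(d^{-2})\le\log e<d$. By Fano's inequality, the sum rate is at most
\[
M\big(d^2+2dC(d^4P)+d\big),
\]
which is \eqref{ob}. For a fixed schedule, $H(\Pi_{r,c})=0$ and the term $d^2$ is absent.
\end{IEEEproof}

\section{Protocols and Achievable Rates}
\subsection{Full-duplex protocol for the grid}
Full-duplex relays can remove the interference by amplifying and forwarding. This is an instance of interference neutralization \cite{Moh}.

\begin{theorem}\label{fd}
In the full-duplex grid network, all flows can simultaneously achieve the rate $\log P-8\log d-14$, whenever it is positive.
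\end{theorem}

\begin{IEEEproof}
Taking partial sums along rows, or along columns, is an operator of norm at most $d$. Adding the norms of the terms in \eqref{grid} gives $\|H\|\le d^2+4d+4\le4d^2$. Let $\kappa=1/(8d^2)$. Every relay sends $\kappa$ times its previous observation. The sources use independent Gaussian codebooks of power $P/2\ge1$.

The vector of inputs obeys a linear recursion whose matrix has norm at most $1/2$. It is driven by independent Gaussian variables of variance at most $P/2$. Each input therefore has variance at most $(P/2)\sum_{j\ge0}4^{-j}<P$, with correlations that decay geometrically. The energy constraints hold with probability tending to one, and a node that would violate its constraint falls silent.

Let $\tau$ denote a delay of one slot followed by multiplication by $\kappa$. Substituting $X=\tau Y$ for the relays in \eqref{grid}, and omitting $c$, we get
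\begin{align*}
Y^B_r={}&\tau^2X^A_r+\tau^2(Z^R_r-Z^G_r)\\
&+\tau\Big(Z^F_r-\sum_{i<r}Z^R_i\Big)+Z^B_r .
\end{align*}
The noise is white, with variance at most $2\kappa^4+d\kappa^2+1\le2$. Since $U_A=U_B$, each destination sees only its own source. It can decode at any rate below $C(\kappa^4P/4)$, which exceeds the stated rate.
\end{IEEEproof}

\subsection{Switch-and-compute protocol}
We return to an arbitrary network \eqref{model}. The SC protocol is built in three steps, for one digit, one symbol and an entire code.

\subsubsection*{One digit}
Suppose that each node $v$ holds an integer $m_v$. We want every node $u$ to learn a noisy version of $\sum_vh_{uv}m_v$, all at the same time.

For binary digits, Manchester signalling does this. A node sends a unit pulse in slot 1 if its digit is 1, and in slot 2 otherwise. It listens in the other slot. The noiseless signals at $u$ in the two slots add up to the known number $\sum_vh_{uv}$, so either slot is enough. This carries half a bit per slot. The following code approaches one bit per slot.

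\begin{lemma}\label{digit}
Let $b\ge2$ be even and let $n_b=b+4\lceil\log(b(b+1))\rceil$. There are vectors $\alpha_m,\beta_m\in\mathbb R^{n_b}$, for $0\le m<2^b$, such that $\alpha_m$ and $\beta_m$ have disjoint supports and
\begin{equation}\label{diff}
\langle\alpha_m,\beta_{m'}\rangle=m'-m\quad\text{for all }m,m'.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Say that a finite set of integers has a code of length $n$ if such vectors in $\mathbb R^n$ exist for its elements. A code for a set serves all its subsets. If two sets have codes of lengths $n$ and $n'$, their sumset has a code of length $n+n'$. To obtain it, choose one decomposition of each element and concatenate the vectors.

Let $z_1,\dots,z_n$ be distinct integers and let $w\ge1$. For a set $\mathcal T$ of $w$ indices, put
\[
m_{\mathcal T}=\sum_{t\in\mathcal T}z_t,\qquad q_{\mathcal T}(z)=\prod_{t\in\mathcal T}(z-z_t).
\]
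Define $\alpha_{\mathcal T}(t)=q_{\mathcal T}(z_t)$, which vanishes on $\mathcal T$. Define $\beta_{\mathcal T}(t)=1/q'_{\mathcal T}(z_t)$ for $t\in\mathcal T$, and $\beta_{\mathcal T}(t)=0$ otherwise.

Take two such sets $\mathcal T$ and $\mathcal U$. The polynomial $q_{\mathcal T}-q_{\mathcal U}$ has degree at most $w-1$, and its coefficient of $z^{w-1}$ is $m_{\mathcal U}-m_{\mathcal T}$. It agrees with $q_{\mathcal T}$ at the $w$ points indexed by $\mathcal U$. Lagrange interpolation at these points gives
\[
m_{\mathcal U}-m_{\mathcal T}=\sum_{t\in\mathcal U}\frac{q_{\mathcal T}(z_t)}{q'_{\mathcal U}(z_t)}=\langle\alpha_{\mathcal T},\beta_{\mathcal U}\rangle .
\]
So the set of sums $m_{\mathcal T}$ has a code of length $n$. In particular, any set of at most two integers has a code of length 2. Taking $z_t=2^{t-1}$, the set $\mathcal B$ of $b$-bit integers with exactly $b/2$ ones has a code of length $b$.

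It remains to cover the other integers, which we do with random translates in the manner of \cite{ER}. The set $\mathcal B$ contains at least a fraction $1/(b+1)$ of the residues modulo $2^b$. If a set misses a fraction $p$ of the residues, its union with a uniformly random translate misses a fraction $p^2$ on average. Let $\ell=\lceil\log(b(b+1))\rceil$. We can then choose $g_1,\dots,g_\ell\in[0,2^b)$ so that
\[
\mathcal B+\{0,g_1\}+\dots+\{0,g_\ell\}
\]
misses a fraction at most $(1-\frac1{b+1})^{2^\ell}<2^{-b}$. It therefore contains every residue. Its elements lie in $[0,(\ell+1)2^b)$. Adding $\ell$ copies of $\{0,-2^b\}$ gives a set that contains $0,\dots,2^b-1$ and has a code of length $b+4\ell$.
\end{IEEEproof}

To use the code, fix a common amplitude $g$. Node $v$ sends $g\beta_{m_v}(t)$ when this is nonzero, and listens otherwise. Node $u$ is listening on the support of $\alpha_{m_u}$. By \eqref{diff}, it can form
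\begin{equation}\label{use}
\frac{\langle\alpha_{m_u},Y_u\rangle}{g}+m_u\sum_vh_{uv}
=\sum_vh_{uv}m_v+\frac{\langle\alpha_{m_u},Z_u\rangle}{g}.
\end{equation}
It need not know which other nodes were transmitting. Table~\ref{tab} shows a small code.

\begin{table}[t]
\caption{Six levels in four slots, from $z=(0,1,2,4)$ and $w=2$}
\label{tab}
\centering
\begin{tabular}{ccc}
\hline
$m$ & pulses $\beta_m$ & listening weights $\alpha_m$\\
\hline
1 & $(-1,1,0,0)$ & $(0,0,2,12)$\\
2 & $(-1,0,1,0)/2$ & $(0,-1,0,8)$\\
3 & $(0,-1,1,0)$ & $(2,0,0,6)$\\
4 & $(-1,0,0,1)/4$ & $(0,-3,-4,0)$\\
5 & $(0,-1,0,1)/3$ & $(4,0,-2,0)$\\
6 & $(0,0,-1,1)/2$ & $(8,3,0,0)$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{One symbol}
A bounded complex symbol can be quantized and sent digit by digit. However, the quantization error of one transmitter reaches many receivers, and a full-duplex code may rely on their noises being independent. We use two extra slots to make these errors uncorrelated.

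\begin{lemma}\label{symbol}
For every $\epsilon>0$ there is a constant $c$, depending only on $\epsilon$, with the following property. Let $\rho>0$ and $\Gamma_\rho=\rho^2\Gamma/P$. Suppose that each node $v$ holds $a_v\in\mathbb C$ with $|a_v|\le\rho$. A half-duplex protocol with at most
\[
(1+\epsilon)\log(2+\Gamma_\rho)+c\,(1+\rho^2/P)
\]
slots, and with $|X_v(t)|^2\le P$ in every slot, gives each node $u$ the value
\[
\sum_vh_{uv}a_v+\zeta_u .
\]
The law of the vector $\zeta$ does not depend on the $a_v$, and
\[
\E\zeta=0,\qquad\E\zeta\zeta^\dagger=I,\qquad\E\zeta\zeta^{\mathsf T}=0 .
\]
Moreover, $\zeta$ is the sum of a nondegenerate circular Gaussian vector and an independent bounded vector.
\end{lemma}

\begin{IEEEproof}
Choose an even $b$ with $n_b\le(1+\epsilon)b$. Let $J$ be the least positive integer with $4^{bJ}\ge11\Gamma_\rho$, and let $\Delta=4\rho2^{-bJ}$.

We quantize with subtractive dither \cite{Sch}. For shared independent $\theta_v$, uniform on $[0,1)$, set
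\[
m_v=\big\lfloor(\operatorname{Re}a_v+\rho)/\Delta+\theta_v\big\rfloor\in[0,2^{bJ}).
\]
Then $\operatorname{Re}a_v$ is the sum of $\Delta m_v$, the known number $\Delta(\frac12-\theta_v)-\rho$, and an error that is uniform on $[-\Delta/2,\Delta/2)$ for every value of $a_v$. Treat the imaginary part in the same way, with independent dithers. The resulting complex errors $e_v$ are i.i.d., and
\[
\E e_v=\E e_v^2=0,\qquad\E|e_v|^2=\Delta^2/6 .
\]

Expand $\Delta m_v=\sum_{j=1}^J4\rho2^{-bj}m_{v,j}$, with digits in $[0,2^b)$. Send digit $j$ by \eqref{use}, with amplitude
\[
g_j=8\rho\,2^{-j}\max_m\|\alpha_m\| .
\]
Node $u$ obtains $\sum_vh_{uv}\Delta m_v$ with Gaussian noise of variance at most
\[
\sum_{j\ge1}\frac{16\rho^24^{-bj}}{64\rho^24^{-j}}\le\frac1{12}.
\]
After both parts have been sent, it has $\sum_vh_{uv}(a_v-e_v)$ with noise variance at most $1/6$.

Next draw shared independent uniform signs $s_v$. Node $v$ sends $4e_v$ in the first of two slots if $s_v=1$, and in the second otherwise. It listens in the other slot. Half of what node $u$ hears is
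\[
\sum_vh_{uv}(1-s_us_v)e_v
\]
plus Gaussian noise of variance $1/4$. Adding this to the previous value gives $\sum_vh_{uv}a_v+\xi_u$, with Gaussian noise of variance at most $5/12$, where
\[
\xi_u=-s_u\sum_vh_{uv}s_ve_v .
\]

The vector $\xi$ is bounded, and its law does not depend on the $a_v$. It has mean zero and $\E\xi\xi^{\mathsf T}=0$. Also
\[
\E\,\xi_u\bar\xi_{u'}=\E[s_us_{u'}]\,\frac{\Delta^2}6\sum_vh_{uv}\bar h_{u'v}.
\]
This vanishes for $u\ne u'$. For $u=u'$ it is at most $\frac{16}6\Gamma_\rho4^{-bJ}<\frac14$.

Given the symbols, dithers and signs, the Gaussian terms at different nodes are independent. Each node knows the variance of its own term. Node $u$ adds independent Gaussian noise to raise this variance to $1-\E|\xi_u|^2\ge3/4$. The Gaussian part then has a fixed conditional law, so it is independent of $\xi$ and of the symbols. Their sum $\zeta$ has all the stated properties.

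We have used $2Jn_b+2\le(1+\epsilon)\log(2+\Gamma_\rho)+O_\epsilon(1)$ slots. Let $p_t$ be the largest possible value of $|X_v(t)|^2$ in slot $t$. The amplitudes $g_j$ decay geometrically and $|e_v|\le\rho$, so $\sum_tp_t=O_\epsilon(\rho^2)$. Repeat slot $t$ a total of $k_t=\max\{1,\lceil p_t/P\rceil\}$ times, with all inputs divided by $\sqrt{k_t}$. A listener adds its observations and divides by $\sqrt{k_t}$, which reproduces the original slot. This enforces the peak constraint with $O_\epsilon(\rho^2/P)$ additional slots.
\end{IEEEproof}

\subsubsection*{An entire code}
The inputs of a full-duplex code may have large peaks, and the noise in Lemma~\ref{symbol} is not Gaussian. One linear transform across many copies of the code deals with both difficulties.

We use Kashin's theorem \cite{Kas} in the form of \cite[Theorem 2.2]{LV}. For each rational $\epsilon>0$ there is $K\ge1$ such that the following holds whenever $k$ and $k'=(1+\epsilon)k$ are positive integers. There is a $k\times k'$ matrix $\Phi$ with orthonormal rows for which every $x\in\mathbb C^k$ can be written as
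\begin{equation}\label{kashin}
x=\Phi a,\qquad\max_i|a_i|\le K\|x\|/\sqrt{k'} .
\end{equation}
For large $k$ we may also assume that
\begin{equation}\label{flat}
\max_{j,i}|\Phi_{ji}|^2\le k^{-1/2}.
\end{equation}
To see this, multiply $\Phi$ on the left by a uniformly random unitary matrix, which preserves \eqref{kashin}. The columns have norm at most one, so a given entry violates \eqref{flat} with probability at most $(1-k^{-1/2})^{k-1}$. A union bound over the $kk'$ entries proves the claim.

\begin{theorem}\label{sc}
For every $\epsilon>0$ there is a constant $c_\epsilon$ such that every network \eqref{model}, with any number of nodes and any set of flows, satisfies
\[
\lambda\le(1+\epsilon)\log(2+\Gamma)+c_\epsilon .
\]
This holds even if the half-duplex nodes must satisfy $|X_u(t)|^2\le P$ in every slot.
\end{theorem}

\begin{IEEEproof}
We may take $\epsilon$ rational. Consider a sequence of full-duplex codes that achieves a given rate vector, and discard flows of rate zero.

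We first equalize the power over time. Given a code of length $n_0$, run it $L$ times in succession, after a shared delay that is uniform on $\{0,\dots,n_0-1\}$. The new code has length $(L+1)n_0$, its inputs are bounded, and
\begin{equation}\label{level}
\E|X_v(t)|^2\le P\quad\text{for all }v,t.
\end{equation}
If $L$ grows slowly enough along the sequence, the limiting rates are unchanged and the error probability still vanishes. Fix one of the new codes, with length $n$ and error probability at most $p>0$.

Run $k$ copies of this code side by side, with independent uniform messages and independent delays. In round $t$, node $v$ holds the vector $x_v\in\mathbb C^k$ of its $t$-th inputs. If $\|x_v\|^2>2kP$, it replaces $x_v$ by zero; call this an overflow. It then writes $x_v=\Phi a_v$ as in \eqref{kashin}. The entries of $a_v$ have modulus at most $\rho=K\sqrt{2P}$.

Apply Lemma~\ref{symbol} to each of the $k'$ coordinates, with fresh randomness. Each node multiplies its results by $\Phi$ and passes coordinate $j$ to copy $j$. In the absence of overflow, copy $j$ sees the channel \eqref{model} with noise vector
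\begin{equation}\label{mix}
\sum_{i=1}^{k'}\Phi_{ji}\zeta^{(i)} .
\end{equation}
The vectors $\zeta^{(i)}$ are i.i.d.\ over coordinates and rounds, and are independent of the messages and delays.

Let $k\to\infty$ with the network and the code fixed. For two distinct copies, the pair of vectors \eqref{mix} has identity covariance and zero pseudo-covariance, because the rows of $\Phi$ are orthonormal. The Gaussian summands of the $\zeta^{(i)}$ contribute a fixed nondegenerate Gaussian law. By \eqref{flat} and the Lindeberg theorem, the contribution of the bounded summands converges weakly to a Gaussian law. The density of the total therefore converges pointwise. By Scheff\'e's lemma, the pair converges in total variation to two independent $\CN(0,I)$ vectors. This holds along every sequence of pairs, so it is uniform over pairs.

Consider the ideal system that is driven by the noises \eqref{mix} and ignores the overflow rule. There are only $n$ rounds. Any two of its copies are thus within $o(1)$, in total variation, of two independent runs on the full-duplex network. The inputs are bounded, so by \eqref{level} the quantity $\|x_v\|^2/k$ has mean at most $P+o(1)$ and variance $o(1)$. Chebyshev's inequality and a union bound over nodes and rounds show that an overflow has probability $o(1)$. The actual and ideal systems agree until the first overflow.

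It follows that the expected fraction of copies with a decoding error is at most $p+o(1)$. By Markov's inequality, this fraction exceeds $\sqrt p$ with probability at most $\sqrt p+o(1)$. Protect each message across the $k$ copies by an outer code of relative distance greater than $2\sqrt p$. Add shared uniform shifts to the outer symbols, so that the inner messages are independent and uniform, as assumed above. By the Gilbert--Varshamov bound, the outer rates can tend to one as $p\to0$. The overall error probability then vanishes.

The number of half-duplex slots per emulated channel use is at most
\[
(1+\epsilon)\big[(1+\epsilon)\log(2+2K^2\Gamma)+c(1+2K^2)\big].
\]
Both $K$ and $c$ depend only on $\epsilon$. Starting from a smaller $\epsilon$ gives the stated bound.
\end{IEEEproof}

\section{Grid Network with Weak Links}\label{weak}
In this section, we choose the matrices $U_u$ so that every individual link of the grid is weak. Let $M\ge4d^2$ be prime. For $a\in\mathbb Z_M$, define the unitary matrix
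\[
(U^{(a)})_{xy}=M^{-1/2}e^{2\pi i(ax^2+xy)/M},\qquad x,y\in\mathbb Z_M .
\]
These are the mutually unbiased bases of \cite{WF}. For $a\ne a'$, each entry of $U^{(a)\dagger}U^{(a')}$ is $1/M$ times a quadratic Gauss sum, and so has modulus $M^{-1/2}$.

Give distinct values of $a$ to the $4d^2$ groups of types $A$, $R$, $G$ and $F$. Set $U_B=U_A$ in each cell. There is no link between $A$ and $B$, so linked groups always have different matrices. Every nonzero link now has SNR $P/M$.

Theorems~\ref{outer} and~\ref{fd} hold for every choice of the matrices. With $P=\gamma M$, full-duplex nodes thus achieve $\log(\gamma M)-8\log d-14$ bits per flow over links of SNR $\gamma$, while half-duplex nodes remain subject to \eqref{ob}.

\section{Comparison of the Bounds}
\subsection{Data-dependent Switching}
Let $\Lambda(\Gamma)$ be the supremum of $\lambda$ over all networks \eqref{model} with SNR at most $\Gamma$. Let $\Lambda_\gamma(N)$ be the supremum over all such networks with $N$ nodes and link SNRs at most $\gamma$.

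\begin{theorem}\label{main}
As $\Gamma\to\infty$,
\[
\log\Gamma-O(\log\log\Gamma)\le\Lambda(\Gamma)\le(1+o(1))\log\Gamma .
\]
For every fixed $\gamma>0$, as $N\to\infty$,
\[
\log N-O(\log\log N)\le\Lambda_\gamma(N)\le(1+o(1))\log N .
\]
Both lower bounds hold already for directed acyclic networks with unicast flows.
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{sc}, with $\Gamma\le N\gamma$ in the second case. By Theorems~\ref{outer} and~\ref{fd}, the grid network satisfies
\begin{equation}\label{ratio}
\lambda\ge\frac{\log P-8\log d-14}{1+(2C(d^4P)+1)/d}.
\end{equation}

For the first lower bound, take $M=1$, $d=\lceil(\log\Gamma)^2\rceil$ and $P=\Gamma/d^2$. By \eqref{gridsnr}, the SNR is at most $\Gamma$. The numerator of \eqref{ratio} is $\log\Gamma-O(\log\log\Gamma)$, and the denominator is $1+O(1/\log\Gamma)$.

For the second, take $d=\lceil(\log N)^2\rceil$. By Bertrand's postulate, for large $N$ there is a prime $M$ between $N/(10d^2)$ and $N/(5d^2)$, and it exceeds $4d^2$. Use the network of Section~\ref{weak} with $P=\gamma M$, and add isolated nodes to make $N$ in all. The numerator is $\log N-O(\log\log N)$, and the denominator is $1+O(1/\log N)$.
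\end{IEEEproof}

Along both sequences of grid networks, Theorems~\ref{fd} and~\ref{sc} give every flow a half-duplex rate of $1-o(1)$. Their symmetric half-duplex capacity therefore tends to exactly one bit per flow, although the SNR grows without bound.

These statements are asymptotic. The constants have not been optimized, and the bounds give no improvement for a four-node network such as the diamond.

\subsection{Fixed Schedules}
Theorem~\ref{sc} needs switching that depends on the data. Take the grid with $M=1$ and $P=d^{16}$, so that $\Gamma\le d^{18}$. Full-duplex nodes achieve $8\log d-14$ bits per flow. With any fixed schedule, Theorem~\ref{outer} limits the average rate to $(40\log d+O(1))/d$. The loss is then at least $(1-o(1))d/5$, which grows as a power of $\Gamma$.

On the same networks, the SC protocol gives every flow a rate bounded away from zero. So the information carried by the switch, which a linear program over state fractions leaves out, can account for almost all of the half-duplex capacity.

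\section{Conclusions}
We compared the half-duplex and full-duplex capacity regions of single-antenna Gaussian networks with arbitrary flows, allowing the switches to depend on the data. The SC protocol emulates every full-duplex code with an overhead that is logarithmic in the total SNR and independent of the network size. An outer bound for the grid network shows that its leading constant is optimal. The worst-case loss is asymptotically $\log_2\Gamma$, and it is asymptotically $\log_2N$ when the link SNRs are bounded.

The SC protocol covers reciprocal networks, but our outer bound depends on the one-way links of the grid. Whether a logarithmic loss can occur with reciprocal links and equal powers, the setting of \cite{PBT}, is not settled here. We also leave open the exact worst-case loss at low SNR, which Theorem~\ref{sc} shows to be finite.

\end{document}
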